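# GENERIC BLIND IDENTIFIABILITY OF DEEP TANH NETWORK PROCESSES FROM ONE SNAPSHOT ON A LARGE SPARSE GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several nonlinear processes run on a graph, share an unknown input, and are observed once. Each is a feedforward composition of graph filters of order $L\ge2$ and pointwise tanh nonlinearities, without biases, in which the input enters only the first layer. The graph is connected, undirected, of bounded degree and sufficiently large. Its weights have one sign and lie in a fixed countable field, as for the adjacency and Laplacian matrices of unweighted graphs. For almost all coefficients and inputs, we prove that the outputs determine the architecture, the filters, the input and the graph if and only if the architecture has no bottleneck. Uniqueness is up to trivial ambiguities, among models of this class that are no larger than the true one. In particular, two separate processes of any depths suffice. The architecture and filters remain determined when the outputs are corrupted arbitrarily at a small constant fraction of the nodes. The proof rests on a nonlinear counterpart of the cross relation, derived from the Ax–Schanuel theorem.

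***Index Terms***— blind identification, nonlinear network process, graph neural network, topology inference, Ax–Schanuel theorem

## 1. INTRODUCTION

Measurements on a network often record the outcome of a process whose law and initial state are both hidden. Graph signal processing (GSP) represents linear processes by graph filters [1], which turns their estimation into a blind identification problem. A single filter can be identified under a prior on the input, such as sparsity [2, 3].

Zhu, Iglesias, Marques and Segarra [4] showed that no such prior is needed when several filters on a known graph share their input. Their method extends the cross relation of multi-channel identification [5], and necessary and sufficient conditions appear in [6]. They proposed nonlinear processes as a future direction [4]. The standard nonlinear model in GSP alternates graph filters with pointwise nonlinearities [7]. Such processes do not commute, so the cross relation is lost.

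Existing nonlinear results use other information. A nondegenerate tanh network is determined by its input-output map [8–10], and by its values at finitely many generic known inputs [11]. The one-shot result of [12] concerns linearly parameterized systems with an observed input. Blind equalization of Volterra channels is treated in [13]. Identifiability theorems for deep generative models start from the whole output distribution, and use auxiliary variables [14], a mixture prior [15] or a polynomial decoder [16]. Topology inference under unknown filters typically uses many realizations of a linear process [17, 18]. To our knowledge, no published result identifies a deep nonlinear graph process from one realization with an unknown input, even on a known graph.

**Contributions and paper outline.** We characterize generic identifiability for bias-free tanh processes whose inputs enter only the first layer. Suppose that there are $r$ inputs, $M$ outputs, $W$ hidden features, and filters of order $L\ge2$. The graph is connected and undirected, with weights of one sign in a fixed countable field, and its balls of radius $(r+1)(L-1)$ have at most $\nu$ nodes. Assume that the number of nodes exceeds $120LW^5(W+M)\nu^4$, and compare the true model with all models that obey the same bounds.

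- If the architecture has no bottleneck, one snapshot generically determines the architecture, filters, input and graph, up to trivial ambiguities. The architecture and filters also survive arbitrary errors at a number of nodes that grows linearly with the size of the graph (Theorem 1).
- If it has a bottleneck, identification generically fails, even when the graph and architecture are known (Theorem 2).

These are uniqueness results. We give neither an efficient algorithm nor a bound for dense noise.

Our main tool is Ax's theorem [19], combined with submodularity of transcendence degree as in Zilber's work on exponential fields [20]. Comparing tanh networks through their poles is the approach of Fefferman [9], and our count of lost dimensions is in the spirit of Sontag [21]. The new difficulty is that a competing model may be tuned to the single snapshot. It then need only agree with the true model on a thin set of inputs, so every step must tolerate a loss of dimension.

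Section 2 collects background, and Section 3 states and solves the problem. Section 4 gives examples, and Section 5 concludes.

## 2. PRELIMINARIES

We describe the class of graphs, recall the linear cross relation, and state the transcendence theorem that we use.

**Fundamentals of graph signal processing.** A signal on $N$ nodes is a vector in $\mathbb R^N$. Given a shift operator $\mathbf S$, a filter of order $L$ is a matrix $h(\mathbf S)$, where $h$ is a real polynomial of degree less than $L$.

Fix integers $r\ge1$, $L\ge2$ and $\nu<N$, and a countable field $\mathbb K\subset\mathbb R$. Put $R=(r+1)(L-1)$. We call $\mathbf S\in\mathbb K^{N\times N}$ *admissible* if:

- its nonzero off-diagonal entries have one sign and are located exactly on the edges of a connected undirected graph;
- every ball of radius $R$ in that graph has at most $\nu$ nodes.

Taking $\mathbb K$ to be the real algebraic numbers covers the adjacency and Laplacian matrices of unweighted graphs, normalized or not. For a known shift with real weights, one takes the field generated by its entries.

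Let $\mathbf e_n$ be the $n$th canonical vector and $\mathcal K(\mathbf S,n)=\{g(\mathbf S)\mathbf e_n:\deg g<L\}$. Call $n$ *central* if $\mathbf e_m\in\mathcal K(\mathbf S,n)$ only for $m=n$.

**Lemma 1** *Let $\mathbf S$ be admissible. Then $g(\mathbf S)\mathbf e_n\ne\mathbf0$ for every node $n$ and every nonzero $g$ of degree at most $R$. Moreover, at least $N/\nu$ nodes are central.*

**Proof:** Let $\deg g=j\le R$. Since the graph is connected and $N>\nu$, there are nodes at distance $j$ from $n$. At each of them, $g(\mathbf S)\mathbf e_n$ equals the leading coefficient of $g$ times a sum over shortest paths. The terms of this sum have one sign, so the entry is nonzero.

Every node starts a shortest path of length $2(L-1)\le R$. Its midpoint has at least two nodes at each distance $1,\dots,L-1$, so it is central by the preceding paragraph. Hence the balls of radius $R$ around central nodes cover the graph. □

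**Linear blind multi-filter identification.** If $\mathbf y_i=h_i(\mathbf S)\mathbf x$, then $h_2(\mathbf S)\mathbf y_1=h_1(\mathbf S)\mathbf y_2$. This cross relation eliminates the input. It determines coprime filters up to scale when enough frequencies are excited [4].

**Functional transcendence.** We work with complex-valued analytic germs at the origin of $\mathbb R^d$. Write $\operatorname{td}(\cdot)$ for the transcendence degree over $\mathbb C$ of the field generated by the arguments. Ax's theorem [19, Th. 3] states that if $f_1,\dots,f_m$ are $\mathbb Q$-linearly independent modulo constants, then

$$\operatorname{td}(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})\ge m+\operatorname{rank}d\mathbf f,$$

where $\operatorname{rank}d\mathbf f$ is the generic rank of the Jacobian.

Let $\Gamma$ be a finite-dimensional $\mathbb Q$-space of germs modulo constants, and let $e^\Gamma$ be the set of exponentials of all its representatives. Then $\operatorname{td}(e^\Gamma)\le\dim\Gamma$. If $\mathbf g$ is a tuple of germs and the representatives of $\Gamma$ lie in $\mathbb C(\mathbf g,e^\Gamma)$, then

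$$\operatorname{td}(\mathbf g,e^\Gamma)\ge\dim\Gamma+\operatorname{rank}d\mathbf g.\tag{1}$$

To see this, extend a basis of $\Gamma$ by $j$ entries of $\mathbf g$ to a basis of $\Gamma+\operatorname{span}_{\mathbb Q}\mathbf g$. Apply Ax's theorem and discard the $j$ additional exponentials.

## 3. JOINT IDENTIFICATION OF NONLINEAR NETWORK PROCESSES

An *architecture* is a directed acyclic graph whose vertices, called *features*, each carry a graph signal. The features consist of $r$ inputs $\mathcal I$, which have no parents, $M$ outputs $\mathcal O$, which have no children, and $W$ hidden features $\mathcal H$.

Hidden features have two *types*. A *first-layer* feature has only inputs as parents, and a *deep* feature has only hidden parents. Outputs also have only hidden parents. Each arc $a\to c$ carries a filter $h_{ca}$ of order $L$, and we identify absent arcs with zero filters. The signals are

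$$\mathbf u_c=\sum_a h_{ca}(\mathbf S)\mathbf v_a,\qquad \mathbf v_a=\begin{cases}\mathbf x_a,&a\in\mathcal I,\\ \tanh(\mathbf u_a),&a\in\mathcal H,\end{cases}\tag{2}$$

and we observe $\mathbf y_c=\mathbf u_c$ for $c\in\mathcal O$. The vector $\boldsymbol\theta$ collects the filter coefficients on all arcs. A bank of separate processes is the case in which the branches share only their inputs.

In the true model $(\mathbf S,\boldsymbol\theta,\mathbf x)$, the shift is admissible and every feature lies on an input-output path. A *rival* $(\mathbf S',\boldsymbol\theta',\mathbf x')$ has any admissible shift and any architecture with $r$ inputs, $M$ outputs and at most $W$ hidden features. Its input and its filters of order $L$ are arbitrary, and may be degenerate.

**Problem 1** *Given one snapshot $\{\mathbf y_c\}_{c\in\mathcal O}$, distinguish the true model from all rivals.*

Three operations leave the outputs unchanged:

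- **(E1)** Permute the hidden features and change their signs, adjusting the adjacent filters.
- **(E2)** Mix the inputs by a constant invertible $r\times r$ matrix, and undo this in the first layer.
- **(E3)** Replace $\mathbf S$ by $\alpha\mathbf S+\gamma\mathbf I$, with $\alpha,\gamma\in\mathbb K$ and $\alpha\ne0$, and each $h(z)$ by $h((z-\gamma)/\alpha)$.

Models related by these operations are *equivalent*. For $r=1$, (E2) is the scalar ambiguity of [4].

A *separator* is a set of features that meets every input-output path. A *bottleneck* is a separator other than $\mathcal I$ with at most $r$ elements. In Sections 3.1–3.3 the true architecture has no bottleneck. Its first layer is a separator, so $W>r$. In particular $W\ge2$, and every rival has at most

$$P=LW(W+M)$$

filter coefficients.

### 3.1. Generic models

A *neuron* is a pair $(a,n)$ of a hidden feature and a node. Stacking all neurons, (2) becomes

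$$\mathbf u=\mathbf T_0\mathbf x+\mathbf T\mathbf v,\qquad\mathbf v=\tanh\mathbf u,\qquad\mathbf y=\mathbf C\mathbf v.$$

Put $\mathbf D=\operatorname{diag}(1-v_j^2)$. Let $\mathbf H(z)$ be the polynomial matrix of first-layer filters, with one column per input.

**Lemma 2** *For almost every $(\boldsymbol\theta,\mathbf x)$, the following hold for every subspace $B\subset\mathbb Q^{WN}$, with $E=B^\perp\subset\mathbb R^{WN}$.*

*a) The entries of $\boldsymbol\theta$ are linearly independent over $\mathbb K$.*

*b) $\mathbf H(z)$ has rank $r$ for all $z\in\mathbb C$, and so does its coefficient of $z^{L-1}$.*

*c) $\partial\mathbf y/\partial\mathbf x$ is injective.*

*d) The gradients in $\mathbf x$ of the functions $\mathbf q^\top\mathbf u$, $\mathbf q\in B$, span at least $\dim B/W$ dimensions.*

*e) The following map on $\mathbb R^{rN}\times E$ has rank at least $rN+\dim E/W$:*

$$\Psi(\boldsymbol\xi,\boldsymbol\eta)=\big((\mathbf T_0\boldsymbol\xi+\mathbf T\mathbf D\boldsymbol\eta)\bmod E,\ \mathbf C\mathbf D\boldsymbol\eta\big).$$

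**Proof:** Part a) excludes countably many hyperplanes.

For b), let $J\subset\mathcal I$ be nonempty. Its children together with $\mathcal I\setminus J$ form a separator, so $J$ has at least $|J|+1$ children. Fix $z$ on the complex projective line and a projective vector $\boldsymbol\xi$ with support $J$. The equation $\mathbf H(z)\boldsymbol\xi=\mathbf0$, read at infinity as an equation for the top coefficient, imposes at least $|J|+1$ independent linear conditions on the filters. The pairs $(z,\boldsymbol\xi)$ form a family of dimension $|J|$. Hence b) fails only on a proper algebraic set.

Parts c)–e) are countably many lower bounds on ranks of analytic matrices. It suffices to attain each bound at one point. We use $\mathbf x=\mathbf0$, so that $\mathbf D=\mathbf I$, and constant filters $h_{ca}=w_{ca}$. For c), Menger's theorem gives $r$ disjoint input-output paths. Put weight one on their arcs and zero elsewhere.

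For d) and e), start with generic scalar weights $w$. For $J\subset\mathcal H$, let $c(J)$ be the rank of the submatrix of $w$ with rows $(\mathcal H\setminus J)\cup\mathcal O$ and columns $\mathcal I\cup J$. By König's theorem, $c(J)$ is the least size of a vertex cover of the corresponding arcs. Every input-output path uses such an arc, so every cover is a separator. If $J\ne\emptyset$, some such arc starts in $J$, so $\mathcal I$ is not a cover. Therefore

$$c(\emptyset)\ge r,\qquad c(J)\ge r+1\quad\text{for }J\ne\emptyset.$$

Suppose first that $E$ is a coordinate subspace, containing the features $J_n$ at node $n$. Both maps then split over nodes. The rank in e) is $\sum_nc(J_n)\ge rN+\dim E/W$. In d), each node with $J_n\ne\mathcal H$ contributes at least one, because every hidden feature is reachable from an input. There are at least $\dim B/W$ such nodes.

For general $E$, let $\boldsymbol\Delta_\epsilon$ multiply coordinate $(a,n)$ by $\epsilon^{k_a+n}$, where the $k_a$ are distinct multiples of $N$, one for each feature. The exponents are distinct, so an echelon basis shows that $\boldsymbol\Delta_\epsilon E$ tends to a coordinate subspace as $\epsilon\to0$. By lower semicontinuity of rank, the bounds hold for $w$ and $\boldsymbol\Delta_\epsilon E$ when $\epsilon>0$ is small. Conjugating by $\boldsymbol\Delta_\epsilon$, they hold for $E$ and the weights $w_{ca}\epsilon^{k_a-k_c}$. These weights do not depend on the node, so they define constant filters. □

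We next pass from agreement at one input to agreement on a family of inputs. Let $\Omega$ be a set of nodes at which the outputs are not compared. A *coincidence of defect $p$* with a rival is a pair of real-analytic germs $\mathbf x(\zeta),\mathbf x'(\zeta)$, $\zeta\in\mathbb R^d$, such that:

- at $\zeta=0$ they equal the two given inputs, and $d\mathbf x(0)$ is injective;
- with shifts and filters held fixed, the outputs agree outside $\Omega$ for all $\zeta$;
- $rN-d+M|\Omega|\le p$.

**Lemma 3** *Fix $\boldsymbol\theta$. For almost every $\mathbf x$ and every $\Omega$, each rival that reproduces the outputs outside $\Omega$ has a coincidence of defect $P+M|\Omega|$. If it has the true architecture and filters, it has one of defect $M|\Omega|$.*

**Proof:** There are countably many choices of $\mathbf S'$, rival architecture and $\Omega$, so fix one. The triples $(\mathbf x,\boldsymbol\theta',\mathbf x')$ whose outputs agree outside $\Omega$ form a real-analytic set. Such a set is a countable union of analytic manifolds [22]. By induction on dimension, we may assume that the projection to $\boldsymbol\theta'$ has constant rank on each.

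By Sard's theorem, almost every $\mathbf x$ is a regular value of the projection to $\mathbf x$ on all these manifolds. Take any point above such an $\mathbf x$. Fixing $\boldsymbol\theta'$ gives a submanifold of codimension at most $P$, on which the projection to $\mathbf x$ has rank $d\ge rN-P$ at that point. A $d$-dimensional submanifold transverse to the kernel gives the coincidence. For the second claim, repeat the argument with $\boldsymbol\theta'=\boldsymbol\theta$ fixed from the start, which gives $d=rN$. □

### 3.2. A nonlinear cross relation

In this subsection and the next, the true model satisfies Lemma 2 and we fix a coincidence of defect $p$. All signals are regarded as germs in $\zeta$. Let $A$ and $A'$ be the $\mathbb Q$-spans, modulo constants, of the true neuron signals $u_j$ and the rival neuron signals $u'_j$. Both have dimension at most $WN$. Put $\Lambda=A+A'$.

**Proposition 1** *We have*

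$$\dim A\ge WN-pW,\qquad\dim(A\cap A')\ge WN-3pW,\tag{3}$$

$$\min\{\operatorname{td}(\mathbf x,e^\Lambda),\ \operatorname{td}(\mathbf x',e^\Lambda)\}\ge\dim\Lambda+rN-4pW.\tag{4}$$

**Proof:** Let $\rho=WN-\dim A$. This is the dimension of the space of rational $\mathbf q$ for which $\mathbf q^\top\mathbf u$ is constant. The gradients of these functions annihilate the range of $d\mathbf x(0)$, which has codimension at most $p$. Lemma 2d) gives $\rho\le pW$.

Let $B=\{\mathbf q\in\mathbb Q^{WN}:\mathbf q^\top\mathbf u\in A'\}$ and $E=B^\perp$. Then $\dim(A\cap A')=\dim B-\rho$. Consider the fields $F=\mathbb C(\mathbf x,e^A)$ and $F'=\mathbb C(\mathbf x',e^{A'})$. Each contains all the signals of its model, because $\tanh u$ is rational in $e^{2u}$.

Introduce independent complex variables $(\mathbf x,\mathbf t)$ and put $v_j=(t_j-1)/(t_j+1)$. This makes $\mathbf u=\mathbf T_0\mathbf x+\mathbf T\mathbf v$ and $\mathbf y=\mathbf C\mathbf v$ rational functions. For an integer basis $\{\mathbf q_i\}$ of $B$, define

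$$\Phi(\mathbf x,\mathbf t)=\big((\mathbf t^{\mathbf q_i})_i,\ (\mathbf q_i^\top\mathbf u)_i,\ \mathbf y\text{ outside }\Omega\big),$$

where $\mathbf t^{\mathbf q}=\prod_jt_j^{q_j}$. At the point $(\mathbf x(0),e^{2\mathbf u(0)})$, use tangent coordinates $\boldsymbol\xi=d\mathbf x$ and $\eta_j=dt_j/(2t_j)$, so that $d\mathbf v=\mathbf D\boldsymbol\eta$. The first block of $d\Phi$ has rank $\dim B$, and its kernel is the complexification of $\{\boldsymbol\eta\in E\}$. On that kernel, the other blocks form $\Psi$ with $M|\Omega|$ rows removed. By Lemma 2e),

$$\operatorname{rank}d\Phi\ge\dim B+rN+\dim E/W-M|\Omega|.\tag{5}$$

Let $X$ be the Zariski closure of the germ $(\mathbf x(\zeta),e^{2\mathbf u(\zeta)})$. It is irreducible, and (1) gives $\dim X=\operatorname{td}F\ge\dim A+d$. Its codimension is thus at most $\rho+rN-d$. Inequality (5) holds at one point of $X$, hence at a general point. Restricting to the tangent space of $X$ lowers the rank by at most the codimension. The field $F_0$ generated by the entries of $\Phi$ along the coincidence therefore satisfies

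$$\operatorname{td}F_0=\dim\Phi(X)\ge\dim(A\cap A')+rN+\dim E/W-p.$$

By the definition of $B$ and the agreement of the outputs, $F_0\subset F\cap F'$. Consequently,

$$\operatorname{td}F_0+\operatorname{td}(FF')\le\operatorname{td}F+\operatorname{td}F'\le2rN+\dim A+\dim A'.$$

By (1), $\operatorname{td}(FF')\ge\dim\Lambda+rN-p$. Combining the last three bounds gives $\dim E\le2pW$, which proves (3).

Lemma 2c) shows that the outputs outside $\Omega$ have Jacobian rank at least $d-M|\Omega|\ge rN-p$. They are functions of $\mathbf x'$, so $\operatorname{rank}d\mathbf x'\ge rN-p$. Thus (1) gives $\operatorname{td}F'\ge\dim A'+rN-p$, and the same bound holds for $F$ and $A$. By (3), both $A$ and $A'$ have codimension at most $3pW$ in $\Lambda$. This proves (4). □

Like the linear cross relation, (3) links two explanations of the data without mentioning their inputs. Their hidden signals must span almost the same rational space, with a loss that does not depend on $N$.

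### 3.3. Recovery of the architecture, graph and filters

We now pass from spans to individual neurons.

**Lemma 4** *One can declare at most $18pW^2\nu$ true and rival neurons exceptional so that the following hold. In each model, the remaining neuron signals are $\mathbb Q$-linearly independent. Moreover, suppose that*

$$\sum_{j\in J}c_j\tanh u_j=\sum_{j\in J'}c'_j\tanh u'_j,\tag{6}$$

*with nonzero real coefficients, no exceptional neurons, and $|J|,|J'|\le W\nu$. Then there are a bijection $j\mapsto j'$ from $J$ to $J'$ and signs $\sigma_j$ such that $u'_{j'}=\sigma_ju_j$ and $c'_{j'}=\sigma_jc_j$.*

**Proof:** For subspaces $\Gamma\subset\Lambda$, the integer $\dim\Gamma-\operatorname{td}(e^\Gamma)$ is nonnegative and nondecreasing under inclusion. By (4), it is at most $4pW$. Start from $\Lambda_0=0$. Whenever enlarging $\Lambda_0$ by at most $2W\nu$ dimensions increases this integer, do so. The process stops with $\dim\Lambda_0\le8pW^2\nu$.

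In each model, keep a maximal set of neurons whose signals are independent modulo $\Lambda_0$, and declare the others exceptional. By (3), their number is at most $4pW+2\dim\Lambda_0\le18pW^2\nu$.

Choose germs $f_1,\dots,f_k$ that form a basis of the lattice generated in $\Lambda/\Lambda_0$ by the signals in (6). Since $k\le2W\nu$, the stopping rule shows that the $s_i=e^{2f_i}$ are algebraically independent over the algebraic closure $\mathbb F$ of $\mathbb C(e^{\Lambda_0})$. Each signal $u$ in (6) satisfies

$$e^{2u}=\gamma\,\mathbf s^{\mathbf m},\qquad\tanh u=1-\frac2{1+\gamma\,\mathbf s^{\mathbf m}},$$

for some $\gamma\in\mathbb F\setminus\{0\}$ and $\mathbf m\in\mathbb Z^k$. The exponents $\mathbf m$ on either side of (6) are linearly independent.

The Laurent ring $\mathbb F[\mathbf s^{\pm1}]$ has unique factorization. The irreducible factors of $1+\gamma\mathbf s^{\mathbf m}$ have the form $\mathbf s^{\mathbf m_0}-\lambda$, with $\mathbf m_0$ primitive and parallel to $\mathbf m$. The binomials on either side are therefore pairwise coprime, and their product is the reduced denominator of that side.

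Grouping factors by direction matches the binomials on the two sides up to units. Units are monomials, so matched binomials satisfy $e^{2u'_{j'}}=e^{\pm2u_j}$. The signals are real, and hence $u'_{j'}=\pm u_j$. Coprimality also makes the functions $\tanh u_j$ linearly independent, which gives the coefficients. □

**Proposition 2** *If $N>120pW^4\nu^4$, the rival is equivalent to a model with the true architecture and filters. The hidden signals and shift columns of this model are correct at all but $80pW^3\nu^3$ nodes. If $p=0$, its input is also correct.*

**Proof:** We proceed from the outputs to the inputs.

*Step 1: pairing neurons.* Call a non-exceptional true neuron and a non-exceptional rival neuron *partners* if their signals agree up to sign. Each neuron has at most one partner. We also regard each output entry outside $\Omega$ as its own partner, with sign $+1$.

Few partners have different types. Indeed, the signal of such a pair lies in $\mathbb C(e^\Lambda)$ and is a linear form in $\mathbf x$ or in $\mathbf x'$. By (4), the linear forms in $\mathbf x$ that lie in this field span at most $4pW$ dimensions, and the same holds for $\mathbf x'$. If there are $k$ such pairs, Lemma 2d) gives $k/W-p\le8pW$. Thus $k\le9pW^2$.

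Call a node *clean* if it is outside $\Omega$ and neither model has an exceptional neuron within distance $L-1$ of it, measured in that model's graph. At most $20pW^2\nu^2$ nodes are not clean.

Suppose that $(c,n)$ and $(c',m)$ are partners with sign $\sigma$, that both are deep or both are outputs, and that $n$ and $m$ are clean. Lemma 4 applies to their equations (2). It shows that every neuron with a nonzero coefficient in either equation has a partner. It also shows that

$$[h'_{c'b}(\mathbf S')]_{mj'}=\sigma\sigma'\,[h_{ca}(\mathbf S)]_{nj}\tag{7}$$

whenever $(a,j)$ and $(b,j')$ are partner neurons with sign $\sigma'$.

Call a clean node *good* if none of its true neurons has a partner of the other type or a partner at a node that is not clean. The number of nodes that are not good is at most

$$20(W+1)pW^2\nu^2+9pW^2\le N_0:=40pW^3\nu^2.$$

At a good node $n$, every true neuron has a partner. This follows by backward induction on the architecture. Each hidden $a$ has a child $c$, and $(a,n)$ occurs in the equation of $(c,n)$ with coefficient $[h_{ca}(\mathbf S)]_{nn}$. That coefficient is nonzero by Lemma 2a).

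*Step 2: the architecture.* Call a node *interior* if its balls of radius $R$ in both graphs contain only good nodes. At most $2\nu N_0$ nodes are not interior.

We claim that for each hidden $a$ there are a rival feature $\pi(a)$ and a sign $\sigma_a$ such that $(a,j)$ and $(\pi(a),j)$ are partners with sign $\sigma_a$ at every good node $j$. The corresponding statement holds for outputs. By backward induction, assume it for a child $c$ of $a$.

We have $2(W+1)\nu N_0\le120pW^4\nu^3<N/\nu$. By Lemma 1, some interior node $n$ is central for $\mathbf S$ and has the property that the partner $(b,m)$ of $(a,n)$ lies at an interior node. Let $\sigma$ be the sign of this pair. Then

$$h'_{\pi(c)b}(\mathbf S')\mathbf e_m=\sigma_c\sigma\,h_{ca}(\mathbf S)\mathbf e_n.$$

At good nodes this is (7), and elsewhere both sides vanish.

The space $\mathcal K(\mathbf S',m)$ is defined by linear equations over $\mathbb K$. It contains $h_{ca}(\mathbf S)\mathbf e_n$, so by Lemma 2a) it contains each $\mathbf S^l\mathbf e_n$ with $l<L$. Comparing dimensions gives $\mathcal K(\mathbf S',m)=\mathcal K(\mathbf S,n)$, and centrality gives $m=n$.

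Define a linear map $\tau$ on polynomials of degree less than $L$ by $(\tau g)(\mathbf S')\mathbf e_n=g(\mathbf S)\mathbf e_n$. It is invertible, its matrix has entries in $\mathbb K$, and

$$\tau1=1,\qquad h'_{\pi(c)b}=\sigma_c\sigma\,\tau h_{ca}.\tag{8}$$

Now let $j$ be any good node. The number $[(\tau h_{ca})(\mathbf S')]_{jj}$ is a $\mathbb K$-linear combination of the coefficients of $h_{ca}$, in which the constant coefficient has weight one. It is therefore nonzero, so $(b,j)$ has a partner $(\tilde a,\tilde\jmath)$, with some sign $\tilde\sigma$. By (7),

$$\sigma\,[(\tau h_{ca})(\mathbf S')]_{jj}=\tilde\sigma\,[h_{c\tilde a}(\mathbf S)]_{j\tilde\jmath}.$$

Comparing the weights of the constant coefficient of $h_{ca}$ gives $\tilde a=a$, $\tilde\jmath=j$ and $\tilde\sigma=\sigma$. The claim follows with $\pi(a)=b$ and $\sigma_a=\sigma$.

Partners are unique, so $\pi$ is injective. The rival has at most $W$ hidden features, so $\pi$ is a bijection, and it preserves types. After (E1), the hidden signals agree at all good nodes. Equation (7) then gives

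$$h'_{ca}(\mathbf S')\mathbf e_n=h_{ca}(\mathbf S)\mathbf e_n\tag{9}$$

for every interior $n$, every hidden $a$, and every deep or output feature $c$.

*Step 3: the graph and the later filters.* Take one arc used in Step 2. By (8), it now satisfies $h'_{ca}=\tau h_{ca}$. From (9) and Lemma 2a), we obtain $(\tau g)(\mathbf S')\mathbf e_n=g(\mathbf S)\mathbf e_n$ for all interior $n$ and all $g$ of degree less than $L$. With $\varphi=\tau z$, the matrices $\mathbf S$ and $\varphi(\mathbf S')$ therefore have the same interior columns.

Call $n$ a *core* node if its ball of radius $R$ in the true graph contains only interior nodes. All but $2\nu^2N_0<N$ nodes are core nodes. For such an $n$ and $l\le L-2$,

$$(\tau z^{l+1})(\mathbf S')\mathbf e_n=\mathbf S\,\mathbf S^l\mathbf e_n=\varphi(\mathbf S')\,(\tau z^l)(\mathbf S')\mathbf e_n.$$

The degrees are at most $2L-2\le R$, so Lemma 1 gives $\tau z^{l+1}=\varphi\cdot\tau z^l$. Hence $\varphi^{L-1}=\tau z^{L-1}$ has degree less than $L$. Since $\tau$ is injective and $\tau1=1$, the polynomial $\varphi$ is not constant. It thus has degree one.

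After (E3), $\mathbf S'$ and $\mathbf S$ have the same interior columns. Consequently $g(\mathbf S')\mathbf e_n=g(\mathbf S)\mathbf e_n$ at core nodes whenever $\deg g\le R$. Now (9) and Lemma 1 give $h'_{ca}=h_{ca}$ for all filters beyond the first layer, including the zero filters.

*Step 4: the first layer.* Here the linear cross relation applies. By Cramer's rule, the left kernel of $\mathbf H'(z)$ over $\mathbb R(z)$ is spanned by polynomial vectors $\mathbf q(z)$ of degree at most $r(L-1)$. For each of them, $\sum_aq_a(\mathbf S')\mathbf u'_a=\mathbf0$, where $a$ runs over the first layer. Put

$$\mathbf G_i=\sum_aq_a(\mathbf S')h_{ai}(\mathbf S),\qquad g_i=\sum_aq_ah_{ai}.$$

Since $\mathbf u'_a=\mathbf u_a$ at good nodes, $\sum_i\mathbf G_i\mathbf x_i(\zeta)$ vanishes at all interior nodes. At most $p$ independent linear forms vanish on $\mathbf x(\zeta)$, so $\operatorname{rank}\mathbf G_i\le p+2\nu N_0$.

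Suppose that $g_i\ne0$. Its degree is at most $R$, and the core columns of $\mathbf G_i$ equal those of $g_i(\mathbf S')$. These columns are nonzero by Lemma 1, and the submatrix they form has at most $\nu$ nonzero entries per row. A set of rows spanning its row space must meet every column. Hence $\operatorname{rank}\mathbf G_i\ge(N-2\nu^2N_0)/\nu$. The two bounds give

$$N\le\nu p+160pW^3\nu^4\le120pW^4\nu^4,$$

a contradiction.

Thus the left kernel of $\mathbf H'$ annihilates $\mathbf H$. Since $\mathbf H$ has rank $r$, we have $\mathbf H'=\mathbf H\mathbf U$ for an invertible rational matrix $\mathbf U(z)$. By Lemma 2b), $\mathbf U$ has no finite pole. Dividing both sides by $z^{L-1}$ shows that it has no pole at infinity either. It is therefore constant, and after (E2) we have $\mathbf H'=\mathbf H$.

The hidden signals and shift columns are correct at all interior nodes, and $2\nu N_0=80pW^3\nu^3$. If $p=0$, then $\mathbf S'=\mathbf S$ and $\mathbf H(\mathbf S)(\mathbf x-\mathbf x')=\mathbf0$. The maximal minors of $\mathbf H$ are coprime by Lemma 2b), so $\mathbf H$ has a polynomial left inverse. Hence $\mathbf x'=\mathbf x$. □

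The same set of good nodes serves every layer in Step 2. For this reason the required graph size grows only polynomially with the depth.

### 3.4. Conditions for identifiability

Applying Proposition 2 twice gives our sufficient condition.

**Theorem 1** *Consider the model (2) with $L\ge2$, an admissible shift, and an integer $\kappa\ge0$. Suppose that:*

*i) the architecture has no bottleneck, and*

*ii) $N>120\,(P+M\kappa)\,W^4\nu^4$, where $P=LW(W+M)$.*

*Then the following holds for almost every $\boldsymbol\theta$ and, given $\boldsymbol\theta$, almost every $\mathbf x$. Every rival that reproduces the outputs at all but $\kappa$ nodes is equivalent to a model with the true architecture and filters. The hidden signals and shift columns of this model are correct at all but $80M\kappa W^3\nu^3$ nodes. If $\kappa=0$, the rival is equivalent to $(\mathbf S,\boldsymbol\theta,\mathbf x)$.*

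**Proof:** Exclude the null sets of Lemmas 2 and 3. The rival has a coincidence of defect $P+M\kappa$. By Proposition 2, it is equivalent to a rival with the true architecture and filters. By the second part of Lemma 3, this new rival has a coincidence of defect $M\kappa$. Applying Proposition 2 again gives the remaining claims. □

The null set in Theorem 1 does not depend on which nodes are discarded. Suppose that $\kappa_1$ nodes are corrupted by an adversary who knows the model, and that $\kappa_2$ nodes are unobserved. A rival that fits the data with at most $\kappa_1$ errors agrees with the true outputs at all but $2\kappa_1+\kappa_2$ nodes. For fixed $W,M,L,\nu$, condition ii) allows this number to be proportional to $N$.

Condition i) cannot be weakened.

**Theorem 2** *Consider the model (2) with $L\ge2$, an admissible shift and $N>r^2$. If the architecture has a bottleneck, then for almost every $(\boldsymbol\theta,\mathbf x)$ an inequivalent model with the same shift and architecture produces the same outputs.*

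**Proof:** For any separator $\Sigma$, tracing (2) backwards shows that the outputs are determined by the signals on $\Sigma$ and the filters on arcs that do not enter $\Sigma$. Also, an equivalence that preserves $\mathbf S$ uses only (E1) and (E2), because $\mathbf S$ is not a multiple of $\mathbf I$.

Suppose that some separator has fewer than $r$ elements. Then $\partial\mathbf y/\partial\mathbf x$ has rank at most $(r-1)N$. Near a generic input, the inputs with the same outputs form a manifold of dimension at least $N$. Those obtained by (E2) form a set of dimension at most $r^2<N$.

Otherwise the least size of a separator is $r$. Menger's theorem shows that, generically, $\partial\mathbf y/\partial\mathbf x$ is injective and the top coefficient of $\mathbf H$ has rank $r$. Let $\Sigma$ be a bottleneck. It has exactly $r$ elements, so the map from $\mathbf x$ to the signals on $\Sigma$ is a local diffeomorphism.

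Choose $c\in\Sigma\setminus\mathcal I$ and add a small $\epsilon$ to the constant coefficient of a filter entering $c$. By the implicit function theorem, a change of input restores the signals on $\Sigma$, and hence the outputs. The top coefficient of $\mathbf H$ is unchanged because $L\ge2$. For each of the finitely many operations (E1), at most one matrix in (E2) restores that coefficient. Only finitely many $\epsilon$ can therefore give equivalent models. □

Under condition ii) with $\kappa=0$, and with $N>r^2$, the absence of a bottleneck is thus necessary and sufficient for solving Problem 1 generically.

## 4. ILLUSTRATIVE EXAMPLES

We apply the criterion to three families of models and then discuss the size of the graph.

**Separate processes.** Let $M$ processes of arbitrary depths and widths share one input and no other feature. If $M=1$, the output is a bottleneck. If $M\ge2$, no feature other than the input meets every path, so Theorem 1 applies. The simplest case is

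$$\mathbf y_m=g_m(\mathbf S)\tanh\big(h_m(\mathbf S)\mathbf x\big),\qquad m=1,2.$$

On a sufficiently large admissible graph, these two signals generically determine the four filters, the input and every edge, up to equivalence.

**Graph convolutional networks.** If consecutive layers are fully connected and there are no other arcs, every separator contains a whole layer. There is no bottleneck exactly when every hidden layer and the output layer are wider than the input.

**One process sensed at several times.** Consider a chain of stages with one input, and with outputs read from two or more stages, including the last. If each stage has one feature, the first stage is a bottleneck, however many readings are taken. If each stage has two features, fully connected to the next stage and to its reading, there is no bottleneck.

**Graph size.** For one input and $L=2$ on a graph of maximum degree $\Delta$, we may take $\nu=\Delta^2+1$. Condition ii) is then polynomial in the degree and in the size of the model. It is nevertheless conservative: for the two-process example with $L=2$ on a cycle, it requires $N>1.92\times10^7$. Repeated experiments can replace it.

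**Corollary 1** *Let $L\ge2$, let the shift be admissible, so that only $N>\nu$ is required, and suppose that there is no bottleneck. For almost every $\boldsymbol\theta$ and almost every choice of $P+1$ unknown inputs, the outputs determine the shift, architecture and filters among rivals, up to equivalence.*

**Proof:** Apply the proof of Lemma 3 to the tuple of inputs. It gives a manifold on which $\boldsymbol\theta'$ is constant and the projection to the true inputs has corank at most $P$ at the given point. If the projection to each single input failed to be a submersion, $P+1$ independent covectors would annihilate its range. Some experiment therefore has a coincidence of defect zero, and Proposition 2 applies. □

## 5. CONCLUSIONS

A shared input permits blind identification even when the processes do not commute. For generic bias-free tanh processes on large admissible graphs, one snapshot determines the graph, architecture, filters and input, up to equivalence and among models that are no larger, exactly when there is no bottleneck. Remaining questions include the sharp graph size, efficient and noise-stable recovery, biases and other nonlinearities, and unknown weights that range over a continuum.
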